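# Deep learning for the partially linear Cox model: minimax rates for every composition graph and every design

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the partially linear Cox model with a composite Hölder risk function, Zhong, Mueller and Wang (2022) obtained a convergence rate $\gamma_n$ governed by the number of arguments of each component. This paper determines the minimax risk, up to logarithmic factors, for every acyclic composition graph, every choice of smoothness indices and every covariate distribution. One penalized partial likelihood estimator over sparse ReLU networks attains it without knowing any of the three. When the covariates have a density, the number of arguments must be replaced by the value of a maximum flow problem, which need not be an integer. The resulting rate is never slower than $\gamma_n$ and can be faster by a power of $n$. In particular, $\gamma_n$ is not minimax optimal in general.

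*Key words and phrases.* Censored data, compositional functions, maximum flow, minimax estimation, neural network, partial likelihood.

## 1. Introduction

A leading explanation for the success of deep neural networks (DNNs) is that they exploit compositional structure. If a regression function is built from smooth components with few arguments each, a DNN estimates it at a rate free of the ambient dimension (Bauer and Kohler (2019), Schmidt-Hieber (2020), Kohler and Langer (2021)).

Zhong, Mueller and Wang (2022), henceforth ZMW, brought this theory to survival analysis. In their model, the hazard given covariates $(Z,X)\in\mathbb R^p\times[0,1]^r$ is

$$\lambda(t\mid Z,X)=\lambda_0(t)\exp\{\theta_0^\top Z+g_0(X)\}.\tag{1}$$

The function $g_0$ is a composition of layers $i=0,\dots,q$. Layer $i$ receives $d_i$ variables, and each of its outputs is an $\alpha_i$-smooth function of $\tilde d_i$ of them. Theorem 3.1 of ZMW gives the rate $\gamma_n\log^2n$ for covariates with a density bounded away from zero, where

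$$\gamma_n=\max_i n^{-\tilde\alpha_i/(2\tilde\alpha_i+\tilde d_i)},\qquad \tilde\alpha_i=\alpha_i\prod_{k>i}(\alpha_k\wedge1).\tag{2}$$

Their Theorem 3.2 is presented as a matching lower bound.

That lower bound rests on a construction of Schmidt-Hieber (2020), which needs the width condition $\tilde d_i\le\min(d_0,\dots,d_{i-1})$. ZMW do not impose this condition. When it fails, or when the covariates are partly discrete or lie on a manifold, the arguments of a component need not fill a cube of dimension $\tilde d_i$. The correct dimension cannot be found by counting variables, because components of smoothness below one can raise the dimension of a set, as Peano's curve does.

Later work addresses related questions. Ghosal, Meng and Li (2026) allow for optimization error in deep Cox regression and keep the exponent in (2). The lower bound of Yara and Terada (2026) for compositional intensities keeps the width condition. Nagler (2026) removes the logarithms in regression over a single Hölder ball. Closest to our upper bound are Nakada and Imaizumi (2020), who treat Hölder functions on sets of low Minkowski dimension, and Nagler and Langer (2026), who combine composition with inputs of low intrinsic dimension. There the dimensions are hypotheses, whereas here they are computed from the graph and the design. Design-dependent rates for a single Lipschitz function appear in Schmidt-Hieber and Zamolodtchikov (2024).

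This paper makes three contributions. First, we express the minimax risk for any graph and any design through a weighted covering problem that involves no unknown functions. Second, we show that one DNN estimator attains this risk in all cases, up to logarithms. Third, we evaluate the risk. For the class of ZMW and covariates with a density, $\tilde d_i$ in (2) must be replaced by

$$\min\Big\{\tilde d_i,\ \min_{0\le k<i}\frac{d_k}{\prod_{l=k}^{i-1}(\alpha_l\wedge1)}\Big\},\tag{3}$$

provided $\tilde d_k\ge2$ whenever $k<i$ and $\alpha_k<1$. The remaining cases are settled by finitely many linear programs. In one two-layer example the rate improves from $n^{-1/12}$ to $n^{-1/7}$.

The main step is to construct inner components that spread the design as widely as the graph permits. We choose them at random and use the energy method for random images of a set (Kahane (1985), Falconer (2020)), with Weierstrass series similar to those of Hunt (1998). That a random choice attains a cut bound is familiar from network coding (Ho et al. (2006)). To our knowledge, the version for a graph of Hölder maps and an arbitrary measure is new. The upper bound adapts the penalization argument of Barron and Cover (1991) and the idea of design-adapted partitions (Binev et al. (2005)).

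Section 2 defines the estimator and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. The theorems are proved in Section 6, using lemmas proved in the Appendix.

## 2. Methodology

### 2.1. Deep neural networks

Fix $M\ge1$ and let $\sigma(y)=\max(y,0)$ act coordinatewise. For integers $K\ge1$ and $s\ge r$, consider the networks

$$x\mapsto W_K\,\sigma\big(W_{K-1}\cdots\sigma(W_0x+v_0)\cdots+v_{K-1}\big)$$

with $K$ hidden layers of width $s$, all parameters in $[-1,1]$, and at most $s$ nonzero parameters. Let $\mathcal G(K,s)$ consist of these functions truncated to $[-M,M]$. By Lemma 5 of Schmidt-Hieber (2020), $\mathcal G(K,s)$ has a $1/n$-net in the supremum norm on $[0,1]^r$ whose log cardinality is at most

$$H(K,s)=(s+1)\log\{2n(K+1)(s+1)^{2K+4}\}.$$

Note that $\sum_{K,s}e^{-H(K,s)}\le1$.

### 2.2. Estimation

Let $U$ be the survival time and $U_c$ the censoring time. We observe $n\ge2$ independent copies of $(T,\Delta,V)$, where $T=U\wedge U_c$, $\Delta=1(U\le U_c)$ and $V=(Z,X)$. For $\xi(V)=\theta^\top Z+g(X)$, the log partial likelihood is

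$$L_n(\xi)=\sum_{i=1}^n\Delta_i\Big[\xi(V_i)-\log\sum_{l:T_l\ge T_i}e^{\xi(V_l)}\Big].$$

Let $(\hat\theta,\tilde g,\hat K,\hat s)$ be a measurable maximizer of

$$L_n(\xi)-8H(K,s)\quad\text{over }\|\theta\|\le M,\ g\in\mathcal G(K,s),\ K\ge1,\ s\ge r,\tag{4}$$

and put $\hat g=\tilde g-n^{-1}\sum_i\tilde g(X_i)$. A maximizer exists because $L_n\le0$, the penalty diverges, and each parameter set is compact. The only tuning constant is $M$.

## 3. Theoretical results

Let $\mathcal H_t^\alpha(\mathbb D,M)$ be the Hölder ball on $\mathbb D\subset\mathbb R^t$ used by ZMW. Its norm is the sum of the supremum norms of the derivatives of order less than $\alpha$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder seminorms of the derivatives of order $\lceil\alpha\rceil-1$.

A *composition graph* $G$ is a finite directed acyclic graph with vertex set $\mathcal V=\{1,\dots,r\}\cup\mathcal W$. The inputs $1,\dots,r$ have no parents. Each $w\in\mathcal W$ has a set $\mathrm{pa}(w)$ of $t_w\ge1$ parents, a smoothness $\alpha_w>0$, and a path to the output $o\in\mathcal W$. A *system* $\varphi=(\varphi_w)_{w\in\mathcal W}$ defines functions on $[0,1]^r$ by

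$$f_k(x)=x_k\ \ (k\le r),\qquad F_w=(f_u)_{u\in\mathrm{pa}(w)},\qquad f_w=\varphi_w\circ F_w.$$

Here $\varphi_w\in\mathcal H^{\alpha_w}_{t_w}(\mathbb D_w,M)$ for a nondegenerate compact rectangle $\mathbb D_w$ containing the range of $F_w$. Let $\mathcal H(G,M)$ be the set of all resulting functions $f_o$. Put

$$a_w=\alpha_w\wedge1,\qquad b_v=\min_{v\to w_1\to\cdots\to w_k=o}\ \prod_{l=1}^k a_{w_l},\qquad\tilde\alpha_v=\alpha_vb_v,$$

with $b_o=1$. For a layered graph this agrees with (2).

Write $P$ for the law of $X$, called the design. We assume model (1) and the following, for a constant $\delta>0$.

**(A1)** $\|Z\|\le M$, $\|\theta_0\|\le M$, and the eigenvalues of $\mathbb E\,\mathrm{Cov}(Z\mid X)$ are at least $\delta$.

**(A2)** $U$ and $U_c$ are independent given $V$, and $\mathbb P(\Delta=1\mid V)\ge\delta$.

**(A3)** $g_0\in\mathcal H(G,M)$ and $\mathbb Eg_0(X)=0$.

For suitable $G$, $M$ and $\delta$, these follow from the assumptions of Theorem 3.1 of ZMW. Nothing is assumed about $P$. Unless stated otherwise, positive constants $c,C$ depend only on $p$, $M$, $\delta$ and $G$ with its smoothness indices.

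We now define the rate. For $\ell\in[0,\infty)^{\mathcal V}$, let

$$\Gamma(\ell)=\sum_{w\in\mathcal W}\Big(\ell_w-a_w\min_{u\in\mathrm{pa}(w)}\ell_u\Big)_+.$$

One may think of $\ell_u$ as a number of binary digits of $f_u$. The summand counts the digits of $f_w$ that its parents leave undetermined.

A *labelled box* is a pair $(B,\ell)$, where $\ell$ has integer entries and $B\subset[0,1]^r$ is a product of dyadic intervals of lengths $2^{-\ell_1},\dots,2^{-\ell_r}$. Dyadic intervals are half open, except that the last one contains 1. The pair is *$(v,j)$-admissible* if $\ell_u\ge j$ for all $u\in\mathrm{pa}(v)$. Define

$$\Psi_{v,j}=\inf_{\mathcal B}\Big\{2^{-2j\tilde\alpha_v}P\Big([0,1]^r\setminus\bigcup_{(B,\ell)\in\mathcal B}B\Big)+\frac1n\sum_{(B,\ell)\in\mathcal B}2^{\Gamma(\ell)}\Big\},\tag{5}$$

where $\mathcal B$ ranges over finite, possibly empty, families of $(v,j)$-admissible labelled boxes. Finally, let

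$$R_n(G,P)=\sum_{v\in\mathcal W}\sum_{j=0}^\infty\Psi_{v,j}.$$

**THEOREM 3.1.** *Under (A1)–(A3), for every design $P$ and every $n\ge2$,*

$$\mathbb E\big\{\|\hat\theta-\theta_0\|^2+\|\hat g-g_0\|_{L^2(P)}^2\big\}\le C\,R_n(G,P)\log^3n.$$

The penalty only selects the architecture. The same proof covers the unpenalized maximizer over one class $\mathcal G(K,s)$, as in ZMW, when $K$ and $s$ are suitable multiples of $\log n$ and $nR_n\log n$.

Next we show that the bound is sharp for each graph and each design separately. Let

$$\mathfrak R_n(G,P)=\inf_{\bar g}\sup\mathbb E\|\bar g-g_0\|^2_{L^2(P)}.$$

The supremum is over all laws that satisfy (1) and (A1)–(A3) and have $X\sim P$. The infimum is over all estimators, including those that use $G$ and $P$.

**THEOREM 3.2.** *Let $\delta\le1/4$ and $M\ge M_0$, where $M_0$ depends only on $G$ and $p$. With $\kappa=|\mathcal V|+r+1$, for every $P$ and every $n\ge2$,*

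$$\mathfrak R_n(G,P)+n^{-1}\ge c\,R_n(G,P)(\log n)^{-\kappa}.$$

*Moreover, the maximal risk of $\hat g$ is at most $C\{\mathfrak R_n(G,P)+n^{-1}\}\log^4n$.*

The term $n^{-1}$ is needed: if $P$ is a point mass, centering forces $g_0(X)=0$.

For many designs, $R_n$ is a power of $n$. Let $h:[0,\infty)^r\to[0,\infty)$ be Lipschitz and positively homogeneous of degree one. We say that $P$ has *profile* $h$ if the following holds.

**(D)** There are a constant $C_P$ and a nonzero measure $\mu\le P$ with this property. For every integer vector $\ell\ge0$, at most $C_P2^{h(\ell)}$ dyadic boxes with sides $2^{-\ell_1},\dots,2^{-\ell_r}$ have positive $P$-measure, and each has $\mu$-measure at most $C_P2^{-h(\ell)}$.

Let $h_m(\ell)$ be the sum of the $m$ largest coordinates of $\ell$. Every design with a density has profile $h_r$, as one sees by truncating the density. Section 4 treats discrete covariates and manifolds.

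Let $\Pi_v$ be the set of directed paths from an input to a parent of $v$, including paths with a single vertex. For $u\in\pi\in\Pi_v$, let $b_\pi(u)$ be the product of the $a_w$ over the vertices that follow $u$ on $\pi$. The *flow dimension* of $v$ is

$$D_v=\inf\Big\{h(y_1,\dots,y_r)+\sum_{w\in\mathcal W}y_w:\ y\in[0,\infty)^{\mathcal V},\ \sum_{u\in\pi}b_\pi(u)y_u\ge1\ \text{ for all }\pi\in\Pi_v\Big\}.\tag{6}$$

**THEOREM 3.3.** *Suppose that $P$ has profile $h$ and some $D_v$ is positive. Put*

$$\gamma_n^*=\max_{v\in\mathcal W}n^{-\tilde\alpha_v/(2\tilde\alpha_v+D_v)}.$$

*Then $R_n(G,P)\asymp(\gamma_n^*)^2$. Under the conditions of Theorem 3.2, for all large $n$,*

$$c(\gamma_n^*)^2(\log n)^{-\kappa}\le\mathfrak R_n(G,P)\le C(\gamma_n^*)^2\log^3n,\tag{7}$$

*and $\hat g$ attains the upper bound. Here the constants also depend on the quantities in (D).*

For $h=h_r$, linear programming duality turns (6) into

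$$D_v=\max\Big\{\sum_{\pi\in\Pi_v}z_\pi:\ z\ge0,\ \sum_{\pi\ni u}b_\pi(u)z_\pi\le1\ \text{ for all }u\in\mathcal V\Big\},$$

which explains the name. Taking $y$ to be the indicator of $\mathrm{pa}(v)$ in (6) gives $D_v\le t_v$. If all noninput ancestors of $v$ have smoothness at least one, the max-flow min-cut theorem identifies $D_v$ with the largest number of vertex-disjoint paths in $\Pi_v$.

We return to the class $\mathcal H(q,\alpha,\boldsymbol d,\tilde{\boldsymbol d},M)$ of ZMW, with $d_0=r$ and $d_{q+1}=1$. Its layers map cubes into cubes, with endpoints in $[-M,M]$, and its components have Hölder norm at most $M$. A *wiring* is a composition graph with levels $0,\dots,q+1$ and at most $d_k$ vertices on level $k$. Level 0 consists of the inputs. A vertex on level $i+1$ has smoothness $\alpha_i$ and at most $\tilde d_i$ parents, all on level $i$.

**THEOREM 3.4.** *Let $P$ have profile $h_m$, where $1\le m\le r$. Let $\delta\le1/4$ and let $M$ be sufficiently large. Let $D_i^*$ be the maximum of $D_v$ over all wirings and all $v$ on level $i+1$. Then the minimax risk over $\mathcal H(q,\alpha,\boldsymbol d,\tilde{\boldsymbol d},M)$ satisfies (7), with $\kappa=\sum_kd_k+r+1$ and*

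$$\gamma_n^*=\max_{0\le i\le q}n^{-\tilde\alpha_i/(2\tilde\alpha_i+D_i^*)},$$

*and $\hat g$ attains the upper bound. With $d_0'=m$ and $d_k'=d_k$ for $k\ge1$,*

$$D_i^*\le\min\Big\{\tilde d_i,\ \min_{0\le k\le i}\frac{d_k'}{\prod_{l=k}^{i-1}(\alpha_l\wedge1)}\Big\}.\tag{8}$$

*Equality holds if $\tilde d_k\ge2$ for every $k<i$ with $\alpha_k<1$.*

For $m=r$, the right side of (8) is (3). Under the assumptions of ZMW we thus obtain

$$\|\hat g-g_0\|_{L^2([0,1]^r)}=O_p(\gamma_n^*\log^{3/2}n),\qquad\gamma_n^*\le\gamma_n.$$

Whenever the two exponents differ, their lower bound, read with its assumptions holding uniformly over the supremum, is false.

## 4. Examples

All rates in this section are minimax up to logarithmic factors.

### 4.1. Covariates with a density

Take $\boldsymbol d=(5,20,1)$, $\tilde{\boldsymbol d}=(2,20)$ and $\alpha=(1/2,2)$. Then $\gamma_n=n^{-1/12}$, and treating $g_0$ as a $1/2$-Hölder function of five variables gives the same rate. Theorem 3.4 gives $D_0^*=2$, $D_1^*=10$ and $\gamma_n^*=n^{-1/7}$. Simply replacing $\tilde d_1$ by the width 5 would give $n^{-1/6}$, which is unattainable.

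The condition for equality in (8) cannot be dropped. For $\boldsymbol d=(2,3,1)$, $\tilde{\boldsymbol d}=(1,3)$ and $\alpha_0=2/3$, the right side of (8) is 3 when $i=1$. An input with $k$ children carries flow $\min(k,3/2)$, so $D_1^*=5/2$.

A specific graph can yield a gain even when the width condition holds. Consider

$$\varphi_o\big(\varphi_1(x_1),\varphi_2(x_1),\varphi_3(x_1,x_2),\varphi_4(x_2),\varphi_5(x_3,x_4,x_5)\big)$$

with all smoothness indices equal to 2. Then $D_o=3$, and the rate is $n^{-2/7}$ rather than $n^{-2/9}$.

### 4.2. Other designs

Suppose that the coordinates in a set $I$ have a joint density and the others take finitely many values. Then (D) holds with $h(\ell)=\sum_{k\in I}\ell_k$. Consider $\varphi_o(\varphi_1(x_1,x_2),\varphi_2(x_3,x_4))$, with outer smoothness 1 and inner smoothness 2. The rate is $n^{-1/3}$ for $I=\{1,2\}$ and $n^{-1/4}$ for $I=\{1,3\}$. Hence the dimension of the support does not determine the rate.

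Next let $X$ be the image of the uniform law on $[0,1]^m$ under a $C^1$ map. Suppose that all $m\times m$ minors of its Jacobian are nonzero at some interior point. Then $P$ has profile $h_m$. To see this, let $\ell_{(m)}$ be the $m$th largest coordinate of $\ell$, and split $[0,1]^m$ into cubes of side $2^{-\ell_{(m)}}$. The image of each meets $O(\prod_k2^{(\ell_k-\ell_{(m)})_+})$ boxes, which gives the count in (D). For $\mu$, restrict to a small neighbourhood on which any $m$ coordinates form a chart.

Theorems 3.1 and 3.2 also allow $P$ to vary with $n$. For $P=(1-\varepsilon)P_1+\varepsilon P_2$ with $0<\varepsilon\le1/2$, definition (5) gives

$$R_n(G,P)\asymp R_n(G,P_1)+\varepsilon R_{n\varepsilon}(G,P_2).$$

The upper bound follows by taking unions of families, and the lower bound by dropping either part of $P$.

## 5. Discussion

The difficulty of estimating a component depends on how widely the preceding components can spread the design. The number of arguments is only an upper bound for this spread. A sparse network fitted by penalized partial likelihood adapts to its actual value.

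The results have three limitations. They leave logarithmic gaps, which we do not claim to be necessary. They concern a global maximizer of (4), not the output of a training algorithm. They also improve only the rate and optimality theorems of ZMW, and we make no claim about the limit distribution of $\hat\theta$.

## 6. Proofs of theorems

### 6.1. Notation

For vectors, $|\cdot|$ is the maximum norm. A cube of level $j$ in $\mathbb R^t$ is a set $2^{-j}(z+[0,1)^t)$ with $z\in\mathbb Z^t$. Given a system $\varphi$, let $\nu_v$ be the law of $F_v(X)$. Define

$$S_{v,j}(\varphi)=\sum_{Q\text{ of level }j}\min\{2^{-2j\tilde\alpha_v}\nu_v(Q),\,n^{-1}\},\qquad S(\varphi)=\sum_{v\in\mathcal W}\sum_{j\ge0}S_{v,j}(\varphi).$$

Let $J=\lceil\log_2n/(2\min_v\tilde\alpha_v)\rceil$. Both $S_{v,j}$ and $\Psi_{v,j}$ are at most $2^{-2j\tilde\alpha_v}$, and both are at least $1/n$ when $j=0$. Hence $n^{-1}\le S(\varphi)\le C$ and

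$$S(\varphi)\le C\log n\max_{v,\,j\le J}S_{v,j}(\varphi),\qquad R_n\le C\log n\max_{v,\,j\le J}\Psi_{v,j}.\tag{9}$$

### 6.2. Proof of Theorem 3.1

Let $\varphi$ be a system representing $g_0$. The network in Lemma 2 satisfies $H(K,s)\le CnS(\varphi)\log^3n$. Lemma 1 therefore gives

$$\mathbb E\{\|\hat\theta-\theta_0\|^2+\|\hat g-g_0\|^2_{L^2(P)}\}\le CS(\varphi)\log^3n.\tag{10}$$

By Lemma 3, $S(\varphi)\le CR_n(G,P)$. ∎

### 6.3. Proof of Theorem 3.2

By (9), there are $v$ and $j\le J$ with $\Psi_{v,j}\ge cR_n/\log n$. Lemma 4 gives a system with $S_{v,j}(\varphi)\ge cR_n(\log n)^{-\kappa}$, and Lemma 5 proves the first assertion.

Lemma 5 and (9) also give $S(\varphi)\le C(\mathfrak R_n+n^{-1})\log n$ for every system. Inserting this in (10) proves the second assertion. ∎

### 6.4. Proof of Theorem 3.3

Write $h(\ell)$ for $h(\ell_1,\dots,\ell_r)$. We first show that

$$D_v=\inf\{h(\ell)+\Gamma(\ell):\ \ell\ge0,\ \ell_u\ge1\text{ for all }u\in\mathrm{pa}(v)\}.\tag{11}$$

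Given a feasible $\ell$, let $y_k=\ell_k$ at the inputs and let $y_w$ be the $w$th summand of $\Gamma(\ell)$. Then $\ell_w\le y_w+a_w\ell_u$ along every edge $u\to w$, so $y$ is feasible in (6).

Conversely, given a feasible $y$, set $\ell_k=y_k$ and recursively $\ell_w=y_w+a_w\min_{u\in\mathrm{pa}(w)}\ell_u$. Then $\ell_w$ is the minimum of $\sum_{u\in\pi}b_\pi(u)y_u$ over paths $\pi$ from an input to $w$, so $\ell$ is feasible in (11). Both constructions preserve the objective, which proves (11).

We now claim that

$$\Psi_{v,j}\asymp\min\{2^{-2j\tilde\alpha_v},\,2^{jD_v}/n\}.\tag{12}$$

The empty family gives the first upper bound. For the second, take a feasible $\ell$ whose objective in (11) is at most $D_v+1/(j+1)$, and put $\ell'=\lceil j\ell\rceil$. Since $h$ and $\Gamma$ are homogeneous and Lipschitz, $h(\ell')+\Gamma(\ell')\le jD_v+C$. Now use all boxes with label $\ell'$ and positive probability.

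For the lower bound, let $|\mu|$ be the mass of the measure in (D). Any admissible family either leaves $P$-mass at least $|\mu|/2$ uncovered, or satisfies

$$|\mu|/2\le\sum\mu(B)\le C_P\sum2^{-h(\ell)}\le C_P2^{-jD_v}\sum2^{\Gamma(\ell)}.$$

The last step uses (11) and homogeneity. This proves (12).

The sum of (12) over $j$ has order $n^{-2\tilde\alpha_v/(2\tilde\alpha_v+D_v)}$ if $D_v>0$, and order $n^{-1}\log n$ otherwise. Thus $R_n\asymp(\gamma_n^*)^2$, and (7) follows from Theorems 3.1 and 3.2. ∎

### 6.5. Proof of Theorem 3.4

After deleting components that do not lead to the output, each member of the layered class belongs to $\mathcal H(G,M)$ for one of finitely many wirings $G$. For $h=h_m$, any single constraint in (6) shows that $D_v\ge1$. Theorem 3.3 therefore gives the upper bound.

For any wiring, the hypotheses constructed in Lemmas 4 and 5 belong to the layered class. Indeed, set all missing components to zero. The components before $v$ map $[-1,1]^t$ into $[-1,1]$. The component at $v$ takes values in $[0,1]$, and the later components map $[0,1]^t$ into $[0,1]$ before centering. So the lower bound for each wiring holds for the layered class.

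To prove (8), fix $i$ and put $c_k=1/\prod_{l=k}^{i-1}(\alpha_l\wedge1)$. Then $c_0\ge\dots\ge c_i=1$. In (11), assign $c_l$ to every vertex on level $l$ for $k\le l\le i$, and zero to all other vertices. Only level $k$ contributes to the objective, and it contributes at most $d_k'c_k$. The indicator of $\mathrm{pa}(v)$ gives the bound $\tilde d_i$. This proves (8).

For equality, let $D$ be the right side of (8). On each level $k\le i$, split $[0,D)$ into consecutive half-open intervals of length $c_k$, the last possibly shorter. There are $\lceil D/c_k\rceil\le d_k'$ of them, and we assign one vertex to each.

Join vertices on consecutive levels when their intervals meet. A vertex on level $k+1$ then has at most two parents, because $c_{k+1}\le c_k$. It has exactly one if $\alpha_k\ge1$. Let the $\lceil D\rceil\le\tilde d_i$ vertices on level $i$ be the parents of $v$, and join $v$ to the output by a chain. Under the stated condition this is a wiring.

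Each $z\in[0,D)$ determines a path $u_0(z),\dots,u_i(z)$ in $\Pi_v$. Any $y$ feasible in (6) satisfies $\sum_ky_{u_k(z)}/c_k\ge1$. Integrating over $z$ shows that the sum of $y_u$ over the assigned vertices is at least $D$. At most $m$ of these vertices are inputs, so this sum is at most the objective in (6). Hence $D_v\ge D$. ∎

## Appendix: Key lemmas

**LEMMA 1.** *Under (A1)–(A3), for all $K,s$ and $g^*\in\mathcal G(K,s)$,*

$$\mathbb E\{\|\hat\theta-\theta_0\|^2+\|\hat g-g_0\|^2_{L^2(P)}\}\le C\{\|g^*-g_0\|^2_{L^2(P)}+H(K,s)/n\}.$$

*Proof.* Let $\xi_0=\theta_0^\top Z+g_0(X)$. All predictors below are bounded by $M_1=M^2+M$. For a bounded function $k$ of $V$, put

$$\bar k(t)=\sum_i\rho_i(t)k(V_i),\qquad\rho_i(t)=\frac{1(T_i\ge t)e^{\xi_0(V_i)}}{\sum_l1(T_l\ge t)e^{\xi_0(V_l)}}.$$

The processes $N_i(t)=\Delta_i1(T_i\le t)$ have no common jumps. Their intensities are $1(T_i\ge t)e^{\xi_0(V_i)}\lambda_0(t)$ (Andersen and Gill (1982)). The sum of these intensities weighted by $k(V_i)-\bar k(t)$ is zero, so $\sum_i\int\{k(V_i)-\bar k\}\,dN_i$ is a bounded martingale. Consequently,

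$$\mathbb E\sum_i\Delta_ik(V_i)=\mathbb E\sum_i\Delta_i\bar k(T_i),\qquad\mathbb E\prod_{i:\Delta_i=1}\frac{k(V_i)}{\bar k(T_i)}=1.\tag{13}$$

In the second identity $k$ is bounded below by a positive constant, and the product is the bounded stochastic exponential of $\sum_i\int\{k(V_i)/\bar k-1\}\,dN_i$.

*Step 1: likelihood ratios.* Fix $\xi$ and let $\zeta=\xi-\xi_0$. Taking $k=e^{\zeta/2}$ in (13) gives

$$\mathbb E\exp\big[\tfrac12\{L_n(\xi)-L_n(\xi_0)\}+A(\xi)\big]=1,\qquad A(\xi)=\frac12\sum_i\Delta_i\log\frac{\overline{e^\zeta}(T_i)}{\{\overline{e^{\zeta/2}}(T_i)\}^2}.\tag{14}$$

Since $\log\overline{e^\zeta}\le\bar\zeta+C\overline{\zeta^2}$, the first identity in (13) gives

$$\mathbb E\{L_n(\xi_0)-L_n(\xi)\}\le Cn\,\mathbb E\zeta(V)^2.\tag{15}$$

*Step 2: a lower bound for $A$.* Let $\Lambda_0$ be the cumulative baseline hazard. By (A2), $e^{M_1}\Lambda_0(\infty)\ge\delta$, so there is $t_0$ with $e^{M_1}\Lambda_0(t_0)=\delta/2$. Then $\mathbb P(U\le t_0\mid V)\le\delta/2$. It follows that

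$$\mathbb P(T>t_0\mid V)\ge\delta/2,\qquad\mathbb P(\Delta=1,T\le t_0)\ge(\delta/2)e^{-M_1}\Lambda_0(t_0).$$

By Hoeffding's inequality, at least $cn$ failures occur by time $t_0$ on an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-cn}$. Define

$$W(\xi)=\sum_{l\le n/2}1(T_{2l-1}\wedge T_{2l}>t_0)\{\zeta(V_{2l-1})-\zeta(V_{2l})\}^2.$$

Because $\zeta$ is bounded, each logarithm in (14) is at least $c$ times the variance of $\zeta$ under the weights $\rho_l(T_i)$. If $T_i\le t_0<T_l$, then $\rho_l(T_i)\ge c/n$. Hence this variance is at least $cW(\xi)/n$ whenever $T_i\le t_0$. Therefore, for all $\xi$,

$$W(\xi)\le CA(\xi)+Cn1_{\mathcal E^c}.\tag{16}$$

The summands of $W$ are independent, nonnegative and bounded, and $\mathbb EW(\xi)\ge cn\operatorname{Var}\zeta(V)$. Using $e^{-y}\le1-y/2$ on $[0,1]$, we get constants $c_1,c_2>0$ with

$$\mathbb E\exp\{c_1n\operatorname{Var}\zeta(V)-c_2W(\xi)\}\le1.\tag{17}$$

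Let $P_n$ be the empirical law of the $X_i$. For $|g|\le M$, Hoeffding's inequality also gives $c_3>0$ with

$$\mathbb E\exp\{c_3n(P_ng-Pg)^2-1\}\le1.\tag{18}$$

*Step 3: selection.* Combine the $1/n$-net of each $\mathcal G(K',s')$, truncated at $M$, with a $1/n$-net of the ball for $\theta$ having at most $(3Mn)^p$ points. Give each resulting element the length

$$\mathrm{len}=2H(K',s')+p\log(3Mn).$$

Then $\sum e^{-\mathrm{len}}\le1$. If $\mathbb Ee^{Y(\xi)}\le1$ for every element, Jensen's inequality gives

$$\mathbb EY(\check\xi)\le\mathbb E\,\mathrm{len}(\check\xi)\tag{19}$$

for any random element $\check\xi$.

Let $\check\xi$ be the element of the selected model that approximates $(\hat\theta,\tilde g)$, and write $\hat H=H(\hat K,\hat s)$. For fixed $n$, $\hat H$ is bounded. Since $|L_n(\xi)-L_n(\xi')|\le2n\|\xi-\xi'\|_\infty$, definition (4) gives, with $\xi^*=\theta_0^\top Z+g^*(X)$,

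$$L_n(\check\xi)\ge L_n(\xi^*)+8\hat H-8H(K,s)-C.$$

Apply (19) to (14) and use (15). As $H(K,s)\ge\log n$, we obtain

$$\mathbb EA(\check\xi)+2\mathbb E\hat H\le Cn\epsilon_n,\qquad\epsilon_n=\|g^*-g_0\|^2_{L^2(P)}+H(K,s)/n.$$

Now apply (19) to (17) and (18), and use (16). With $\hat\xi=\hat\theta^\top Z+\tilde g(X)$, and variances taken over a new copy of $V$, this gives

$$\mathbb E\operatorname{Var}(\hat\xi-\xi_0)+\mathbb E(P_n\tilde g-P\tilde g)^2\le C\epsilon_n.$$

Conditioning on $X$ and using (A1) shows that $\operatorname{Var}(\hat\xi-\xi_0)\ge\delta\|\hat\theta-\theta_0\|^2$. Hence also $\operatorname{Var}(\tilde g-g_0)\le C\operatorname{Var}(\hat\xi-\xi_0)$. The result follows from

$$\|\hat g-g_0\|_{L^2(P)}^2=\operatorname{Var}(\tilde g-g_0)+(P_n\tilde g-P\tilde g)^2.\qquad∎$$

**LEMMA 2.** *For every system $\varphi$ there is $g^*\in\mathcal G(K,s)$ with*

$$K\le C\log n,\qquad s\le CnS(\varphi)\log n,\qquad\|g^*-f_o\|^2_{L^2(P)}\le CS(\varphi).$$

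*Proof.* We use two published facts.

- A Hölder function on a rectangle extends to $\mathbb R^t$, with its norm increased by a factor depending only on $t$ and $\alpha$ (Stein (1970), Chapter VI, Theorem 4). We extend every $\varphi_v$ in this way.
- The product of a fixed number of variables in $[0,1]$ is approximated uniformly within $\eta\le1/2$ by a ReLU network with bounded width, depth $O(\log(1/\eta))$ and parameters in $[-1,1]$ (Schmidt-Hieber (2020), supplement, Lemma A.3, following Yarotsky (2017)).

*Step 1: one component.* Fix $v$. Call a cube $Q$ of level $j$ *heavy* if $2^{-2j\tilde\alpha_v}\nu_v(Q)>1/n$. There are at most $nS_{v,j}$ heavy cubes of level $j$, and none for $j>J$. Let $j_v(x)$ be the first level at which the cube containing $F_v(x)$ is not heavy. Then

$$\mathbb E\,2^{-2j_v(X)\tilde\alpha_v}\le\sum_jS_{v,j}.\tag{20}$$

The functions $\tau_{j,z}(y)=\prod_l(1-2^j|y_l-z_l|)_+$, $z\in2^{-j}\mathbb Z^{t_v}$, form a partition of unity. Let $p_z$ be the Taylor polynomial of $\varphi_v$ at $z$ of degree $\lceil\alpha_v\rceil-1$. Put $\mathcal T_j=\sum_z\tau_{j,z}p_z$ and $\mathcal T_{-1}=0$. Taylor's theorem gives $\|\mathcal T_j-\varphi_v\|_\infty\le C2^{-j\alpha_v}$.

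Let $\chi_j$ be the sum of the $\tau_{j,z}$ over those $z$ within distance $2^{1-j}$ of a heavy cube of level $j$. Then $0\le\chi_j\le1$, and $\chi_j=1$ within distance $2^{-j}$ of each such cube. Define

$$\varphi_v^\circ=\sum_{j=0}^J\chi_j(\mathcal T_j-\mathcal T_{j-1}),$$

which is bounded by $C$.

Given $x$ and $y$, let $k\ge0$ be the first integer for which $k\ge j_v(x)$ or $2^{-k}<|y-F_v(x)|$. Then $\chi_j(y)=1$ for $j<k$, so $|\varphi_v^\circ(y)-\varphi_v(y)|\le C2^{-k\alpha_v}$. Since $\varphi_v$ is $a_v$-Hölder and $2^{-k\alpha_v}\le2^{-ka_v}$,

$$|\varphi_v^\circ(y)-f_v(x)|\le C\{2^{-j_v(x)\alpha_v}+|y-F_v(x)|^{a_v}\}.\tag{21}$$

*Step 2: the network.* Choose a constant $C_0\ge1+\max_v\|\varphi_v^\circ\|_\infty$. On $[-C_0,C_0]^{t_v}$, the function $\varphi_v^\circ$ is a sum of at most $CnS(\varphi)$ terms. Each term is a bounded coefficient times a product of boundedly many factors of the form $(1-2^j|y_l-z_l|)_+$ or $(y_l+C_0)/(2C_0)$.

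Each factor lies in $[0,1]$ and is computed exactly with $O(\log n)$ parameters in $[-1,1]$, because multiplication by a number up to $C2^J$ can be done by repeated doubling. Let $b=\min_vb_v$. Approximating each product within a sufficiently small power of $1/n$ gives a network within $n^{-1/b}$ of $\varphi_v^\circ$ on this cube. It has depth $O(\log n)$ and $O(nS(\varphi)\log n)$ units and nonzero parameters.

Compose these networks according to $G$, carrying values between layers by $y=\sigma(y)-\sigma(-y)$. The orders of depth and size are unchanged, and the values at the vertices stay in $[-C_0,C_0]$. By (21), the error $e_v(x)$ at vertex $v$ satisfies

$$e_v\le n^{-1/b}+C2^{-j_v\alpha_v}+C\max_{u\in\mathrm{pa}(v)}e_u^{a_v},$$

with zero error at the inputs. Iterating, and using the subadditivity of $y\mapsto y^{a}$ for $a\le1$, gives

$$e_o\le C/n+C\sum_v2^{-j_v\tilde\alpha_v}.$$

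Truncation at $M$ does not increase the error, and (20) completes the proof. ∎

**LEMMA 3.** *Every system satisfies $S_{v,j}(\varphi)\le C\Psi_{v,j}$.*

*Proof.* Let $(B,\ell)$ be $(v,j)$-admissible. Visit the vertices $w\in\mathcal W$ with parents before children, and successively split $B$ according to the value of $\lfloor2^{\ell_w}f_w(x)\rfloor$.

When $w$ is visited, each parent $f_u$ varies by at most $2^{-\ell_u}$ on each current piece. Hence $f_w$ varies there by at most $C2^{-a_w\min_u\ell_u}$, and the piece splits into at most $C2^{(\ell_w-a_w\min_u\ell_u)_+}$ parts.

At the end there are at most $C2^{\Gamma(\ell)}$ pieces, and $F_v$ varies by at most $2^{-j}$ on each. So $F_v(B)$ meets at most $C2^{\Gamma(\ell)}$ cubes of level $j$.

Given a family $\mathcal B$, bound the summand of $S_{v,j}$ by $1/n$ for the cubes that meet some $F_v(B)$. The other cubes have total $\nu_v$-mass at most the uncovered probability. Taking the infimum over $\mathcal B$ proves the lemma. ∎

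**LEMMA 4.** *Let $M\ge M_0$. For all $v$ and $j$ there is a system, with components mapping $[-1,1]^{t_w}$ into $[-1,1]$, such that*

$$S_{v,j}(\varphi)\ge c\,(j+1)^{-|\mathcal V|-r}\,\Psi_{v,j}.$$

*Proof.* Put $\epsilon=2^{-j\tilde\alpha_v}$, $\eta=1/(n\epsilon^2)$ and $A=\lceil1/\min_wa_w\rceil$. For a proper ancestor $u$ of $v$, let $J_u=jA^{k(u)}$, where $k(u)$ is the length of the longest path from $u$ to $v$. For all other vertices let $J_u=0$. Then $J_u\ge j$ on $\mathrm{pa}(v)$, and

$$a_wJ_u\ge J_w\quad\text{for every edge }u\to w.\tag{22}$$

Put $L=1+\max_uJ_u\le C(j+1)$. We use only labels with $\ell_u\le J_u$ for all $u$. There are at most $L^{|\mathcal V|}$ of them.

*Step 1: a well-spread part of the design.* This is a finite form of Frostman's construction. Consider the measures $\mu$ whose density with respect to $P$ is constant on each dyadic cell of side $2^{-L}$, takes values in $[0,1]$, and is such that

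$$\mu(B)\le\eta2^{\Gamma(\ell)}\quad\text{for all admissible }(B,\ell).\tag{23}$$

These densities form a nonempty compact polytope. Choose $\mu$ with maximal total mass $|\mu|$.

Call a box *full* if equality holds in (23) for one of its labels, and fix one such label. By maximality, $\mu=P$ on each cell contained in no full box. The full boxes therefore leave $P$-mass at most $|\mu|$ uncovered. Each point lies in at most $L^r$ boxes, so

$$\eta\sum_{\text{full}}2^{\Gamma(\ell)}=\sum_{\text{full}}\mu(B)\le L^r|\mu|.$$

Using the full boxes in (5) gives

$$\Psi_{v,j}\le2L^r\epsilon^2|\mu|.\tag{24}$$

*Step 2: random components.* Let all coefficients $\omega,\omega'$ below be independent and uniform on $[-1,1]$. Set

$$\varphi_w(y)=\begin{cases}t_w^{-1}\sum_l\omega_{wl}\,y_l,&\alpha_w\ge1,\\[4pt] c_w\sum_l\sum_{k\ge0}2^{-k\alpha_w}\{\omega_{wlk}\cos(2^ky_l)+\omega'_{wlk}\sin(2^ky_l)\},&\alpha_w<1.\end{cases}$$

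Choose $c_w>0$ so that $|\varphi_w|\le1$ always. Every realization has $\alpha_w$-Hölder norm at most $M_0$ on $[-1,1]^{t_w}$. In the second case this follows from $\sum_k2^{-k\alpha}\min(1,2^kd)\le C_\alpha d^\alpha$.

For $y\ne y'$ in $[-1,1]^{t_w}$ and $z>0$,

$$\Pr\{|\varphi_w(y)-\varphi_w(y')|\le z\}\le Cz\,|y-y'|^{-a_w}.\tag{25}$$

To prove this, it suffices to find one random coefficient whose multiplier in the increment has modulus at least $c|y-y'|^{a_w}$, and to condition on the others. This is immediate in the linear case. Otherwise, choose $l$ with $|y_l-y_l'|=|y-y'|$ and $k\ge0$ with $1\le2^k|y-y'|\le2$. The corresponding chord of the unit circle has length at least $2\sin(1/2)$. So the sine or the cosine changes by at least $1/2$, which proves (25).

*Step 3: collisions.* Fix $x,x'\in[0,1]^r$. Define a random label $\ell(x,x')$ by letting $\ell_u$ be the largest integer in $[0,J_u]$ with

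$$|f_u(x)-f_u(x')|\le2^{1-\ell_u}.$$

We claim that, for every label $\ell$,

$$\Pr\{\ell(x,x')=\ell\}\le C2^{-\Gamma(\ell)}.\tag{26}$$

Reveal the components with parents before children. Suppose the labels revealed before $w$ agree with $\ell$, and let $u$ be a parent of $w$ with the smallest label.

- If $\ell_u=J_u$, then $(\ell_w-a_w\ell_u)_+=0$ by (22).
- If $\ell_u<J_u$, then $|F_w(x)-F_w(x')|>2^{-\ell_u}$. By (25), the conditional probability that $w$ receives the label $\ell_w$ is at most $\min\{1,C2^{-\ell_w+a_w\ell_u}\}$.

In both cases the conditional probability is at most $C2^{-(\ell_w-a_w\ell_u)_+}$. Multiplying over $w$ gives (26).

If $|F_v(x)-F_v(x')|\le2^{-j}$, then $\ell(x,x')$ is $(v,j)$-admissible. For fixed $x$ and $\ell$, the label $\ell$ can occur only if $|x_k-x_k'|\le2^{1-\ell_k}$ for all $k\le r$. This confines $x'$ to at most $5^r$ boxes with label $\ell$. For admissible $\ell$, their $\mu$-mass is at most $5^r\eta2^{\Gamma(\ell)}$ by (23).

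The factors $2^{\Gamma(\ell)}$ and $2^{-\Gamma(\ell)}$ cancel. Summing over labels and integrating over $x$ gives

$$\mathrm E\,(\mu\times\mu)\{(x,x'):|F_v(x)-F_v(x')|\le2^{-j}\}\le N\eta|\mu|,\qquad N=CL^{|\mathcal V|}\ge1.$$

*Step 4: conclusion.* Fix a realization for which this bound holds without the expectation. Put $\mu_Q=\mu\{F_v\in Q\}$ for cubes of level $j$. Then $\sum_Q\mu_Q^2\le N\eta|\mu|$, so the cubes with $\mu_Q\le2N\eta$ carry mass at least $|\mu|/2$. Since $\nu_v(Q)\ge\mu_Q$,

$$S_{v,j}(\varphi)\ge\epsilon^2\sum_Q\min(\mu_Q,\eta)\ge\frac{\epsilon^2|\mu|}{4N}.$$

Combining this with (24) proves the lemma. ∎

**LEMMA 5.** *Under the conditions of Theorem 3.2, every system satisfies $\mathfrak R_n(G,P)+n^{-1}\ge cS_{v,j}(\varphi)$ for all $v$ and $j$.*

*Proof.* We use Assouad's method (Tsybakov (2009), Section 2.7). The passage of bumps through power functions follows Schmidt-Hieber (2020).

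*Step 1: bumps.* Write $t=t_v$ and $\epsilon=2^{-j\tilde\alpha_v}$. Fix a smooth $\beta:\mathbb R^t\to[0,1]$ that equals one on $[0,1]^t$ and has support in $(-1,2)^t$. For each of the finitely many cubes $Q=2^{-j}(z+[0,1)^t)$ with $\nu_v(Q)>0$, put

$$\beta_Q(y)=\beta(2^jy-z),\qquad\psi_Q=\epsilon\,(c_Q\,\beta_Q\circ F_v)^{b_v}.$$

By continuity, we can choose $c_Q\in[0,1]$ with $P\psi_Q^2=\min\{\epsilon^2\nu_v(Q),1/n\}$.

Within one residue class of $z$ modulo 3, the sets $\{\psi_Q>0\}$ are disjoint. Choose a class with $\sum P\psi_Q^2\ge3^{-t}S_{v,j}$. Discard the bump whose set has the largest probability, which costs at most $1/n$. Each remaining set has probability at most $1/2$.

Merge these sets into groups for as long as two groups have total probability at most $1/2$. At most three groups remain, since four would have total probability above one. Thus one group $\mathcal Q$ satisfies

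$$P\Big(\bigcup_{Q\in\mathcal Q}\{\psi_Q>0\}\Big)\le\frac12,\qquad\sum_{Q\in\mathcal Q}P\psi_Q^2\ge\frac13\big(3^{-t}S_{v,j}-n^{-1}\big).\tag{27}$$

*Step 2: hypotheses.* Keep the components at the proper ancestors of $v$. For $\omega\in\{0,1\}^{\mathcal Q}$, replace $\varphi_v$ by $2^{-j\alpha_v}\sum_Q\omega_Qc_Q\beta_Q$. Its Hölder norm is bounded in terms of $t$ and $\alpha_v$ alone, because the supports are disjoint.

Along a path from $v$ to $o$ that attains $b_v$, let each later vertex $w$ apply $y\mapsto y^{a_w}$, $y\in[0,1]$, to its predecessor. Set all other components to zero, and subtract the mean at the output. For $M\ge M_0$ this gives

$$g_\omega=\sum_{Q\in\mathcal Q}\omega_Q(\psi_Q-P\psi_Q)\in\mathcal H(G,M),\qquad|g_\omega|\le1.$$

Take $\theta_0=0$, $\lambda_0=1$, $U_c=1$, and $Z$ uniform on $[-1,1]^p$ and independent of $X$. Then (A1)–(A3) hold with $\delta=1/4$.

*Step 3: testing.* Suppose that $\omega$ and $\omega'$ differ only at $Q$, and let $\zeta=g_{\omega'}-g_\omega$. Under $g_\omega$ we have $\mathbb E(Te^{g_\omega(X)}\mid X)=\mathbb E(\Delta\mid X)$. Since $|\zeta|\le1$, the Kullback–Leibler divergence between the two samples is

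$$n\,\mathbb E\{\Delta(e^\zeta-1-\zeta)\}\le nP\zeta^2\le nP\psi_Q^2\le1.$$

By Pinsker's inequality, every test between them has average error at least $(1-2^{-1/2})/2\ge1/8$.

Given an estimator $\bar g$, let $g_{\hat\omega}$ be a nearest hypothesis in $L^2(P)$. A function $f$ that vanishes outside a set of probability at most $1/2$ has $\operatorname{Var}f\ge Pf^2/2$, by the Cauchy–Schwarz inequality. Hence, by (27),

$$\|\bar g-g_\omega\|^2_{L^2(P)}\ge\frac14\|g_{\hat\omega}-g_\omega\|^2_{L^2(P)}\ge\frac18\sum_{Q\in\mathcal Q}1(\hat\omega_Q\ne\omega_Q)\,P\psi_Q^2.$$

Averaging over $\omega$ gives $\mathfrak R_n\ge\sum_{Q\in\mathcal Q}P\psi_Q^2/64$, and (27) completes the proof. ∎
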